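\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\uV}{\overline{V}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Eq}{\textsc{Equilibrium}}

\title{A Short Proof of the Regret Bound for Online\\
Distributionally Robust Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents trained in one environment are often used in another. Distributionally
robust Markov games (DRMGs) model this by scoring a policy under the worst
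kernel near the training kernel. Farhat, Ghosh, Atia and Wang state that, under
total variation (TV) uncertainty, optimistic robust value iteration has regret
$\tilde O\big((\min\{\rho_{\min}^{-1},H\}H^2SK\prod_iA_i)^{1/2}\big)$.
We give a short, self-contained proof of this bound for Nash, correlated and
coarse correlated equilibria, valid for every $K$ with no lower-order term.
The exploration bonus has to be changed, because we show that the statement is
false for the original one. Once the bonus is calibrated on held-out episodes,
the proof reduces to a counting argument and a deterministic inequality for a
single episode.
\end{abstract}

\section{Introduction}

Markov games \citep{shapley} are the standard model of multi-agent
reinforcement learning. An equilibrium learned under one transition kernel can
be a poor policy under a nearby one. In a DRMG each agent therefore evaluates
policies by their worst case over a set of kernels. Such games have been studied
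with offline data \citep{blanchet} and with a simulator \citep{shi}.

\citet{farhat} study the online problem, in which the only data come from
playing the nominal game. Their main result, Theorem~4, bounds the regret of an
optimistic algorithm, TV-MORNAVI, at the rate that \citet{lu} obtained for one
agent. Its proof takes twelve lemmas. It couples upper and lower value
estimates, covers a dual variable by a net, compares empirical and true
variances, and repeats the optimism argument for each kind of equilibrium.

However, that proof applies Bernstein's inequality to a best-response value as
if this function were fixed. With one agent it is the optimal value, so it is
fixed. With several agents it depends on the others' policies, and hence on the
samples. A bound uniform over all functions repairs the step but loses a factor
$\sqrt S$. This leads to our question:
\textbf{\textit{Is there a short and complete argument that gives the full rate?}}

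We answer it affirmatively, with the following contributions.

\textbf{Hardness for the Original Statements:} We show that the TV theorem is
false for the original bonus, both as printed and in the form used in its proof.
So we do not prove it for the unmodified algorithm, and no proof can. The
companion bound for Kullback--Leibler (KL) uncertainty fails for every learner,
so our positive result concerns TV only.

\textbf{A Calibrated Bonus:} We keep the optimistic equilibrium planner and
discard its lower estimates. Half of the episodes are held out, and a confidence
parameter is doubled whenever the two halves disagree.

\textbf{A Short Proof of the Full Rate:} We prove the regret and sample
complexity bounds stated by \citet{farhat}, under their failure-state
assumption. The entire proof is Appendix~\ref{app:proof}. It imports only the
robust Bellman equation, a binomial tail bound and Ville's inequality, and it
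does not use the counterexamples.

\section{Problem Formulation}

\subsection{Distributionally Robust Markov Games}

There are $m$ agents, $S$ states and $H$ steps. Agent $i$ has $A_i$ actions, and
$A=\prod_iA_i$. We write $z=(h,s,\ba)$ for a step, a state and a joint action;
there are $Z=HSA$ such triples. At $z$, agent $i$ receives a known reward
$r_i(z)\in[0,1]$, and the next state has an unknown nominal law $P_z$. For a
distribution $p$ and a function $f$ on states, $pf=\sum_sp(s)f(s)$.
Agent $i$ has a radius $\rho_i\in[0,1]$ and the uncertainty sets
$\mathcal P_{i,z}=\{q:\frac12\|q-P_z\|_1\le\rho_i\}$. Put
$\rho_{\min}=\min_i\rho_i$ and
\[
R=\min\{\rho_{\min}^{-1},H\}\in[1,H].
\]

\paragraph{Robust Value Functions.} For a joint Markov policy $\pi$, let
$Q^\pi_i(z)$ be the smallest expected return of agent $i$ from $z$ onward, where
each kernel is chosen separately from its uncertainty set. Let
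$V^\pi_{i,h}(s)=\E_{\ba\sim\pi_h(s)}Q^\pi_i(h,s,\ba)$ and $V^\pi_{i,H+1}=0$. The
robust Bellman equation \citep{iyengar} reads
\begin{equation}\label{eq:bellman}
Q^\pi_i(z)=r_i(z)+\min_{q\in\mathcal P_{i,z}}qV^\pi_{i,h+1}.
\end{equation}

\begin{assu}[Failure States; \citealp{farhat}]\label{ass}
Each agent $i$ has a nonempty set of states on which $r_i$ vanishes and which
the nominal kernel never leaves.
\end{assu}

\paragraph{Solutions to DRMGs.} For Nash equilibria (NE) and coarse correlated
equilibria (CCE), a \emph{deviation} of agent $i$ from $\pi$ is a policy
$\pi_i'\times\pi_{-i}$; for NE, $\pi$ must be a product policy. For correlated
equilibria (CE), a deviation replaces the recommended action $a_i$ by some
$\phi_{h,s}(a_i)$. In all three cases,
\[
\gap(\pi,s)=\max_i\ \max_{\pi'\text{ a deviation of }i}
\big(V^{\pi'}_{i,1}(s)-V^\pi_{i,1}(s)\big).
\]

\paragraph{Online Learning in DRMGs.} In episode $k\le K$ the learner chooses
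$\pi^k$ and runs it in the nominal game from $s_1^k$. \citet{farhat} do not say
how the initial states arise. We allow any sequence fixed in advance, and hence
any random sequence independent of the interaction. The regret is
$\Reg(K)=\sum_{k\le K}\gap(\pi^k,s_1^k)$. For $\delta\in(0,1)$ we put
$L=\log_2(8mZK/\delta)\ge3$.

\section{Calibrated Optimistic Robust Nash Value Iteration}

Let $\Eq$ be any fixed map that assigns to the payoff matrices of a normal-form
game an equilibrium of the desired kind.

\begin{algorithm}[ht]
\caption{TV-MORNAVI with a calibrated bonus}\label{alg}
\begin{algorithmic}[1]
\State Start with empty training and holdout sets, and with $\lambda_z=2L^2$ for all $z$.
\For{$k=1,\dots,K$}
\State Form $n_z,\hP_z,\hP'_z$ as in Stage 1, and set $\uV_{i,H+1}=0$ for all $i$.
\For{$h=H,\dots,1$}
\State For each $z$ at step $h$, double $\lambda_z$ as long as
$n_z\,d_h(\hP_z,\hP'_z)^2>\lambda_z$.
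\State Compute $\uQ_i(h,\cdot,\cdot)$, $\pi^k_h$ and $\uV_{i,h}$ by
\eqref{eq:bonus}--\eqref{eq:policy}.
\EndFor
\State Run $\pi^k$, and assign the trajectory to one of the two sets by a fair coin.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Design}

\textbf{Stage 1: Transition Estimation.} Let $N_z$ and $N'_z$ count the training
and holdout samples at $z$. Let $n_z$ be the largest of $1,2,4,\dots$ that is at
most $N_z/4-2L$, or $0$ if there is none. Let $\hP_z$ and $\hP'_z$ be the
empirical laws of the first $n_z$ training and holdout samples. Both are uniform
if $n_z=0$. In the unlikely case $N'_z<n_z$, take $\hP'_z=\hP_z$.

\textbf{Stage 2: Calibrated Planning.} Distributions are compared only on level
sets of the next values:
\[
d_h(p,q)=\max_B\big|\sqrt{p(B)}-\sqrt{q(B)}\big|,
\]
where $B$ runs over the sets $\{\uV_{i,h+1}>t\}$, for all $i$ and $t$, and their
complements. This is a pseudometric bounded by $1$, and it involves at most
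$2mS$ nontrivial sets. For $f$ with values in $[0,R]$, define
\[
\sigma_i(p,f)=\int_0^R\big(p(f>t)-\rho_i\big)_+\,dt,\qquad
w(p,f)=\int_0^R\sqrt{\min\{p(f>t),\,p(f\le t)\}}\;dt .
\]
The first is the worst-case mean of $f$ when $\min f=0$ (Lemma~\ref{lem:tv}).
The second plays the part of a standard deviation. The planner sets
\begin{gather}
\epsilon_z=2\sqrt{\lambda_z/(n_z\vee1)},\qquad
\beta_i(z)=2\epsilon_z\,w(\hP_z,\uV_{i,h+1})+R\epsilon_z^2,\label{eq:bonus}\\
\uQ_i(z)=\min\big\{r_i(z)+\sigma_i(\hP_z,\uV_{i,h+1})+\beta_i(z),\ R\big\},\label{eq:Q}\\
\pi^k_h(s)=\Eq\big(\{\uQ_i(h,s,\cdot)\}_i\big),\qquad
\uV_{i,h}(s)=\E_{\ba\sim\pi^k_h(s)}\uQ_i(h,s,\ba).\label{eq:policy}
\end{gather}

\textbf{Stage 3: Execution and Data Collection.} Every episode is played with
the current policy and counts towards the regret. Holdout samples affect later
policies only through the doublings.

\section{Hardness for the Original Statements}

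\subsection{Hardness under Total Variation}

The original TV-MORNAVI uses all samples. It computes upper and lower estimates
$\uV,\underline V$ by adding and subtracting a bonus in the empirical version of
\eqref{eq:bellman}, clipped to $[0,H]$. Its policy is chosen as in
\eqref{eq:policy}. The bonus is
\[
\sqrt{\frac{c_1\iota\Var_{\hP}[(\uV+\underline V)/2]}{N\vee1}}
+\frac2H\hP(\uV-\underline V)+\frac{c}{(N\vee1)^\alpha}+\frac1{\sqrt K},
\qquad c=c_2H^2S\iota,
\]
where $N$ is the visit count and $\iota=\log(S^2AH^2K^{3/2}/\delta)$. Theorem~4
of \citet{farhat} prints $\alpha=1/2$, while its proof bounds the bonus as if
$\alpha=1$. The theorem fails under both readings.

\begin{prop}\label{prop:tv}
Fix $c_1,c_2>0$. For arbitrarily large $S$, there are games satisfying
Assumption~\ref{ass} with $H\le2$ and $A\le4$, and maps $\Eq$, on which the
original TV-MORNAVI behaves as follows for NE, CCE and CE.
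\begin{enumerate}
\item[(a)] If $\alpha=1/2$, then $\Reg(K)=\Omega(S^{3/2}\sqrt K)$ for
arbitrarily large $K$.
\item[(b)] If $\alpha=1$, then for $K=\lceil e^{\sqrt{S-2}}\rceil$ and some
$\delta\in[\frac18,\frac14]$, we have $\Reg(K)\ge K/(2S^3)$ with probability
$1-o(1)$.
\end{enumerate}
\end{prop}

The claimed bound for these games is $\tilde O(\sqrt{SK})$, and no polynomial
lower-order term accounts for the difference. In (b), the equilibria selected at
step 2 line up with the sampling error at step 1. A good action then looks bad
and is never tried again. The proof is in Appendix~\ref{app:hard}.

\subsection{Hardness under KL Divergence}

For KL balls, with $H,S,A$ and the radii fixed, Theorem~5 of \citet{farhat}
claims regret $\tilde O(\sqrt{K/P_{\min}})$. Here $P_{\min}$ is the least
positive transition probability.

\begin{prop}\label{prop:kl}
Let $\ell\ge2$, $0<p<1/e$ and $K=\lfloor p^{-\ell}/2\rfloor$. For every learner
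there is a one-agent game with $S=3$, $A=2$, $H=\ell+2$, KL radius $1$ and
$P_{\min}=p$ in which $\Reg(K)\ge K/(2\ln^\ell(1/p))$ with probability at least
$1/4$.
\end{prop}

As $p\to0$ this is $\tilde\Omega(K)$, against the claimed
$\tilde O(K^{1/2+1/(2\ell)})$. Their derivation contains a factor
$\exp(H^2/\underline\eta)$, where $\underline\eta$ is a lower bound on a dual
variable, and their statement omits $\underline\eta$.

\section{Theoretical Guarantees}

\subsection{Regret Bound for Total Variation}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\Eq$ return an NE, a CCE or a CE. For
every $K\ge1$, with probability at least $1-\delta$, the corresponding regret of
Algorithm~\ref{alg} satisfies
\[
\Reg(K)\le3000\,L^3\sqrt{\min\{\rho_{\min}^{-1},H\}\,H^2SK\textstyle\prod_iA_i}.
\]
\end{thm}

We briefly explain why the calibration works. Each $n_z$ and each $\lambda_z$
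changes at most $L$ times, so its whole history takes $O(L^2)$ bits to describe.
The holdout at $z$ reveals only the history of $\lambda_z$. It therefore stays
accurate, and the bonus is valid. The training samples at step $h$ affect
$\uV_{i,h+1}$ only through all $2Z$ histories together. That is enough to bias
some estimates, but it limits $\sum_z\lambda_z$ to $O(ZL^2)$, and the regret
bound needs only this sum.

\subsection{Sample Complexity}

Dividing by $K$ gives the TV rate in Corollary~6 of \citet{farhat}.

\begin{cor}
Suppose the initial state is fixed. With
$KH=\tilde O\big(\varepsilon^{-2}\min\{\rho_{\min}^{-1},H\}H^3S\prod_iA_i\big)$
samples, with probability at least $1-\delta$, a policy drawn uniformly from
$\pi^1,\dots,\pi^K$ has expected gap at most $\varepsilon$.
\end{cor}

\section{Comparison with Prior Works and Discussion}

\begin{table}[ht]
\centering
\caption{Online episodes sufficient for accuracy $\varepsilon$, up to logarithms.}
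\label{tab}
\begin{tabular}{llll}
\toprule
Work & Agents & Uncertainty & Episodes\\
\midrule
\citet{zhang} & one & none & $H^3SA/\varepsilon^2$\\
\citet{lu} & one & TV & $RH^2SA/\varepsilon^2$\\
\citet{liu} & general-sum & none & $H^4S^2A/\varepsilon^2$\\
\citet{farhat} & general-sum & TV & $RH^2SA/\varepsilon^2$ (claimed)\\
Theorem~\ref{thm:main} & general-sum & TV or none & $RH^2SA/\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the closest results. We know of no other proof of this
regret rate for general-sum games, even without uncertainty.

Three choices make the proof shorter than those of \citet{lu} and
\citet{farhat}. First, the confidence statement concerns $\uV$ itself. No
reference function has to be bracketed, so the lower estimates, the variance
comparisons and the $(1+O(1/H))$ recursion disappear. Second, writing the robust
mean through tail probabilities replaces duality, nets and empirical Bernstein
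inequalities by one binomial bound. Third, each episode is bounded in
expectation over its trajectory, by a quantity common to all agents. Thus no
concentration is needed for sums of values or variances, and the maximum over
agents costs nothing.

\section{Conclusion}

The TV regret rate of \citet{farhat} holds, with a short proof, once the bonus is
calibrated on held-out episodes. We leave open whether it holds when an adversary
who sees all the samples chooses the initial states. Such an adversary could pass
information about the holdout to the planner.

\appendix

\section{Related Works}

\textbf{Online Robust RL.} Failure states come from \citet{panaganti}.
\citet{lu} showed that a vanishing minimal value allows TV-robust errors to be
propagated under the nominal kernel, and Lemma~\ref{lem:tv} restates their
observation. Optimism through bands on tail probabilities was used for
conditional value at risk by \citet{keramati}. Proposition~\ref{prop:kl} is an
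instance of the obstacle identified by \citet{he}, a large ratio of worst-case to
nominal visit probabilities. \citet{ghosh} treat online DRMGs with function
approximation.

\textbf{Non-Robust RL and Markov Games.} The planner, like that of
\citet{farhat}, is the multi-player Nash value iteration of \citet{liu}. Summing
variances along an episode follows \citet{azar}. The union bound over histories
of doubled counts is the profile method of \citet{zhang}, who also bound the
variance of the optimistic value in terms of the bonuses. Their optimism argument
uses the fixed optimal value, and the holdout replaces that argument here.

\textbf{Adaptive Data Analysis.} That a holdout can be reused while it rarely
raises an alarm is due to \citet{dwork} and \citet{blum}. Our addition is to
combine this with profiles to calibrate a bonus. \citet{kandemir} show that
value-specific confidence widths can lock out an optimal action when an adversary
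chooses rewards from the data. Proposition~\ref{prop:tv}(b) shows the same effect
with fixed rewards, through equilibrium selection.

\section{Proofs of the Hardness Results}\label{app:hard}

\subsection{Proof of Proposition~\ref{prop:tv}}

\textbf{Part (a).} Take one agent, $H=1$, and a map $\Eq$ that picks a maximizing
action. There is one failure state, and each other state starts $T$ episodes, so
$K=(S-1)T$. These states have two actions, with rewards $\frac12$ and
$\frac12-\Delta$, where $\Delta=c/\sqrt T$ and $T$ is large.

Suppose the better action at a state is played more than $T/2$ times. At its last
play, its upper estimate is at most $\frac12+2\Delta+K^{-1/2}<1$. The other
estimate is no larger, so $c/\sqrt{N\vee1}\le3\Delta$ for the worse action.
In every case, then, the worse action is played at least $T/9$ times. Hence
$\Reg(K)\ge c\sqrt{(S-1)K}/9$.

\medskip\noindent\textbf{Part (b).}
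\emph{Step 1: The game.} Let $J$ be large and even, and put
\[
S=J+2,\quad H=2,\quad T=J^4,\quad \Delta=J^{-3},\quad
K=\lceil e^{\sqrt J}\rceil,\quad \rho_1=\rho_2=1/K .
\]
Then $\iota=\Theta(J^{1/2})$ and $c=\Theta(J^{3/2})$. Choose
$\delta\in[\frac18,\frac14]$ so that $c$ is an integer. Agents 1 and 2 choose
$a,b\in\{0,1\}$. The states are $0,1,\dots,J$ and an unreachable failure state.

At step 1 the rewards are $(0,1)$. The state stays put, except that $a=1$ moves
state $0$ to a uniform element of $\{1,\dots,J\}$. At step 2, state $0$ pays
$(\frac34-\Delta,1)$, and each $j\ge1$ pays
\[
\tfrac12\big(b+\mathbf 1\{a=b\},\ 1+\mathbf 1\{a=b\}\big).
\]
The first $JT$ episodes start $T$ times from each $j\ge1$. The others start from
$0$.

\emph{Step 2: The selection.} By default, $\Eq$ picks a cell that maximizes
$(\uQ_2,b,\uQ_1)$ lexicographically. At step 2 both agents have the bonus
$c/(N\vee1)+K^{-1/2}$, so for fixed $b$ their unclipped entries differ by a
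constant. The default cell is therefore a pure NE.

Consider the first $T$ visits to a state $j\ge1$ at step 2. An off-diagonal cell
is chosen only while its count is below $2c$. So some diagonal cell is chosen
when its count is at least $T/3$, and from then on all entries of $\uQ_2$ are at
most $1+\eta$, where $\eta=3c/T+K^{-1/2}$. It follows that both diagonal bonuses
are at most $\eta$. Also both off-diagonal counts are at least $2c$, because
$c/(2c-1)>\frac12+\frac1{4c}$ and $12c^2<T$. Thus, after $T$ visits, both
diagonal cells are equilibria for good, and no entry is clipped.

We now override the default at these states. After $T$ visits $\Eq$ picks
$(1,1)$, and after $2T$ visits it picks $(0,0)$. This is still a function of the
matrices: unclipped matrices of this form are recognized by
$\uQ_2-\uQ_1=(1-b)/2$, and they determine the counts.

Agent 2's upper value at step 2 is always at least $1$. Since
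$K^{-1/2}\ge\rho_2$, all its entries at step 1 are clipped to $2$. There the
default is again a pure NE: $b=1$, and $a$ maximizes $\uQ_1$.

\emph{Step 3: The lock-out.} Let $\tau$ count the plays of $a=1$ at step 1 in
state $0$. Let $X_j$ count the resulting arrivals at $j$, and put
$\hat p_j=X_j/\tau$. After the first $JT$ episodes, the policy pays agent 1 at
$j$ the amount $1$ if $X_j<T$, and $\frac12$ otherwise.

With probability $1-o(1)$, the sequence of uniform draws has two properties.
First, $2JT$ draws make every $X_j\ge T$, by Chernoff's bound. Second,
\[
\sum_j|\hat p_j-1/J|\ge\tfrac14\sqrt{J/\tau}\qquad\text{for all }\tau\in[JT/2,\,2JT].
\]
Indeed, a binomial variable with variance $v\ge1$ has fourth central moment at
most $4v^2$, so its mean absolute deviation is at least $\sqrt v/2$ by H\"older's
inequality. The sum therefore has mean at least $\frac13\sqrt{J/\tau}$.
McDiarmid's inequality bounds the failure probability for each $\tau$ by
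$e^{-J/288}$.

Suppose the run reaches a time at which $B=\{j:X_j<T\}$ has exactly $J/2$
elements. Then $\tau\in[JT/2,2JT]$. With $u$ a median of the $\hat p_j$,
\[
1-2\hat p(B)=\sum_j|\hat p_j-u|\ge\tfrac12\sum_j|\hat p_j-1/J|\ge\frac1{12J^2}.
\]
Agent 1's upper estimate for $a=1$ is then at most
\[
\tfrac12+\tfrac12\hat p(B)+3\eta+\sqrt{c_1\iota/\tau}+c/\tau+K^{-1/2}
\le\tfrac34-\frac1{48J^2}+O(J^{-9/4}).
\]
Its upper estimate for $a=0$ is always at least $\frac34-\Delta-1/K$, which is
larger. Playing $a=0$ changes none of the data behind the estimate for $a=1$, so
$a=1$ is never played there again.

Consequently $\tau\le2JT$ and $|B|\ge J/2$ throughout. In at least $K-3JT$
episodes, agent 1 has value at most $\frac34-\Delta$ and could obtain at least
$\frac34-1/K$ by changing its first action. So
$\Reg(K)\ge(K-3JT)(\Delta-1/K)\ge K/(2S^3)$. All selected equilibria are pure,
so this holds for NE, CCE and CE. \qed

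\subsection{Proof of Proposition~\ref{prop:kl}}

Play starts at $u$, and the other two states $g,b$ are absorbing. At steps
$1,\dots,\ell$, state $u$ stays put with probability $p$ and otherwise moves to
$g$. At step $\ell+1$, an unknown action moves $u$ to $g$, and the other moves it
to $b$. The only reward is $1$, at $g$ in the last step. KL balls do not enlarge
supports, so the optimal robust value is $1$.

Replacing $p$ by $q=1/\ln(1/p)\in[p,1]$ costs divergence at most $q\ln(1/p)=1$.
A policy that takes the wrong action with probability $x$ thus has gap at least
$xq^\ell$. With probability at least $\frac12$, no episode is at $u$ in step
$\ell+1$. On that event the learner behaves identically in the two possible
games, and its two regrets sum to at least $Kq^\ell$. So in one of the games the
regret is at least $Kq^\ell/2$ with probability at least $\frac14$. \qed

\section{Proof of the Regret Bound}\label{app:proof}

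A superscript $k$ marks the value of a quantity used to compute $\pi^k$. Let
$\E_k$ be the expectation over a trajectory $z_1,\dots,z_H$ of $\pi^k$ in the
nominal game from $s^k_1$, with all estimates held fixed. Put
\[
U_k=\E_k\sum_{h=1}^H(\epsilon^k_{z_h})^2 .
\]

We use two classical facts. Ville's inequality says that a nonnegative
supermartingale started at $1$ ever exceeds $e^L$ with probability at most
$e^{-L}$. The inequality of \citet{okamoto} says that the mean $\hat p$ of $n$
independent Bernoulli$(p)$ variables satisfies
$\Pr\big(n(\sqrt{\hat p}-\sqrt p)^2>y\big)\le2e^{-y}$. It is Chernoff's bound
combined with $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

\begin{lem}[Calibration]\label{lem:cal}
With probability at least $1-\delta$,
\[
\text{(a) } d^k_h(\hP^k_z,P_z)\le\epsilon^k_z\ \text{ for all $k$ and all }z=(h,s,\ba),
\qquad\text{(b) }\sum_{k\le K}U_k\le15040\,ZL^4 .
\]
\end{lem}

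\begin{proof}
For each $z$, draw in advance two independent sequences of independent samples
from $P_z$, the training stack and the holdout stack. Draw the coins and the
random seeds for each episode's actions in advance as well. Serve each transition
from the next unused entry of the appropriate stack. This does not change the law
of the run.

\textbf{Step 1: Counts.} Let $\mu^k_z$ be the probability under $\E_k$ of
visiting $z$, and let $M^k_z=\sum_{j<k}\mu^j_z$. Given the past, each of $N_z$ and
$N'_z$ grows by one in episode $k$ with probability $\mu^k_z/2$. Since
$(e-1)/2\le1$ and $(1-e^{-1})/2\ge\frac14$, the exponentials of
\[
N^k_z-M^k_z,\qquad M^k_z/4-N^k_z,\qquad M^k_z/4-N'^{\,k}_z
\]
are supermartingales. Outside an event of probability $3Ze^{-L}$, all these
differences stay at most $L$. Then $N'_z\ge N_z/4-2L$, so the holdout never runs
short. Also $N_z<8(n_z\vee1)+8L$, so $1+M_z\le1+4N_z+4L\le47L(n_z\vee1)$. Using
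$x\le2\ln(1+x)$ on $[0,1]$ and telescoping,
\begin{equation}\label{eq:counts}
\sum_k\frac{\mu^k_z}{n^k_z\vee1}\le47L\sum_k\frac{\mu^k_z}{1+M^k_z}
\le94L\ln(1+K)\le94L^2 .
\end{equation}

In Steps 2 and 3 we analyze the run that always reads the first $n_z$ entries of
the holdout stack, whether or not they have been served. It agrees with the
actual run on the event of Step 1, and its holdout episodes influence nothing.

We record two observations. First, suppose that the sizes $n^k$ and the sets
defining $d^k_h$, for $k\le K$, are jointly independent of a stack at $z$. If
$p^k$ is the empirical law of the first $n^k$ entries, Okamoto's inequality and a
union bound give
\begin{equation}\label{eq:tail}
\Pr\Big(\max_kn^k\,d^k_h(p^k,P_z)^2>y\Big)\le4mSK\,e^{-y}\le(e^L-1)\,e^{-y}.
\end{equation}
Second, $n_z\le K$, and $\lambda_z$ is doubled only while it is below $K$. So
each history $(n^k_z)_k$ or $(\lambda^k_z)_k$ is a nondecreasing sequence in a
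fixed set of at most $L$ values. There are at most $(K+1)^L\le e^{L^2}$ such
sequences.

\textbf{Step 2: Every holdout estimate is accurate.} Fix $z$ and a possible
history of $\lambda_z$. Consider the run in which $\lambda_z$ is forced to follow
this history and all other rules are unchanged. That run never reads the holdout
stack at $z$, so \eqref{eq:tail} applies to this stack. For the history that
actually occurs, the forced run is the unforced one. Take $y=2L^2$ and a union
bound over $z$ and the history. Outside an event of probability
$Ze^{L^2}e^{L}e^{-2L^2}\le e^{-L}$,
\begin{equation}\label{eq:holdout}
n^k_z\,d^k_h(\hP'^{\,k}_z,P_z)^2\le2L^2\qquad\text{for all }k,z.
\end{equation}

\textbf{Step 3: The training estimates are accurate on average.} Fix possible
histories of all the $n_z$ and $\lambda_z$, and compute
\eqref{eq:bonus}--\eqref{eq:policy} from them and the training stacks. Put
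$Y_z=\max_kn^k_z\,d^k_h(\hP^k_z,P_z)^2$. Now $d^k_h$ depends only on the stacks of
steps after $h$. Given those stacks, the $Y_z$ of step $h$ are independent, and
integrating \eqref{eq:tail} bounds the conditional mean of each $e^{Y_z/2}$ by
$e^L$. Integrating out steps $1,2,\dots,H$ in this order gives
$\E\exp(\frac12\sum_zY_z)\le e^{ZL}$. Apply Markov's inequality and a union bound
over the at most $e^{2ZL^2}$ choices of histories. Outside an event of
probability $e^{ZL-2ZL^2}\le e^{-L}$, the histories that actually occur satisfy
$\sum_zY_z\le8ZL^2$.

\textbf{Step 4: Conclusion.} The excluded events have total probability at most
$(3Z+2)e^{-L}\le\delta$. The doubling rule ensures
$n_zd_h(\hP_z,\hP'_z)^2\le\lambda_z$, and $\lambda_z\ge2L^2$. So (a) follows from
\eqref{eq:holdout} and the triangle inequality. When $n_z=0$ it holds because
$\epsilon_z\ge1$.

If $\lambda_z$ is ever doubled, then at its last doubling
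$\lambda^K_z/2<n_zd_h(\hP_z,\hP'_z)^2\le2Y_z+4L^2$. In every case
$\lambda^K_z\le4Y_z+8L^2$, so $\sum_z\lambda^K_z\le40ZL^2$. By \eqref{eq:counts},
\[
\sum_kU_k\le4\sum_z\lambda^K_z\sum_k\frac{\mu^k_z}{n^k_z\vee1}
\le4\cdot40ZL^2\cdot94L^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

On the event of Lemma~\ref{lem:cal}, Lemma~\ref{lem:episode} below and the
Cauchy--Schwarz inequality give
\[
\Reg(K)\le23L\sum_k\sqrt{RHU_k}\le23L\sqrt{RHK\cdot15040\,ZL^4}
\le3000L^3\sqrt{RH^2SAK}.
\]
This is the claimed bound. \qed

\subsection{Key Lemmas}

The map $x\mapsto(x-\rho_i)_+$ is nondecreasing and $1$-Lipschitz, and
$pf=\int_0^Rp(f>t)\,dt$. Hence
\begin{equation}\label{eq:mono}
0\le\sigma_i(p,f)-\sigma_i(p,g)\le p(f-g)\qquad\text{whenever }0\le g\le f\le R .
\end{equation}
Taking $g=0$ gives $\sigma_i(p,f)\le pf$.

\begin{lem}[Robust Backup]\label{lem:tv}
Under Assumption~\ref{ass}, every joint policy satisfies
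$Q^\pi_i(z)=r_i(z)+\sigma_i(P_z,V^\pi_{i,h+1})\le R$.
\end{lem}

\begin{proof}
Use backward induction, so that $f=V^\pi_{i,h+1}$ takes values in $[0,R]$. It
vanishes at a failure state, because the nominal kernel is admissible. Every
$q\in\mathcal P_{i,z}$ has $q(f>t)\ge(P_z(f>t)-\rho_i)_+$. Moving mass $\rho_i$
from the states with the largest $f$ to a failure state gives equality for all
$t\ge0$. Integrating over $t$ and using \eqref{eq:bellman} proves the identity.
Finally $Q^\pi_i(z)\le H$, and $Q^\pi_i(z)\le1+(1-\rho_i)R\le R$ when
$R=\rho_{\min}^{-1}$.
\end{proof}

\begin{lem}[One Episode]\label{lem:episode}
Under Assumption~\ref{ass}, if Lemma~\ref{lem:cal}(a) holds in episode $k$, then
$\gap(\pi^k,s^k_1)\le23L\sqrt{RHU_k}$.
\end{lem}

\begin{proof}
Fix an agent, and drop the indices $i$ and $k$.

\textbf{Step 1: The bonus.} Fix $z$, and write $f=\uV_{h+1}$ and
$v_z=\Var_{P_z}(f)$. If $|\sqrt x-\sqrt y|\le\epsilon$, then
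$|x-y|\le2\epsilon\sqrt x+\epsilon^2$. Apply this to whichever of $\{f>t\}$ and
$\{f\le t\}$ has less mass under $\hP_z$, and integrate over $t$. This gives
$|\sigma(\hP_z,f)-\sigma(P_z,f)|\le\beta(z)$, so
\begin{equation}\label{eq:sandwich}
\min\{r(z)+\sigma(P_z,f),R\}\le\uQ(z)\le r(z)+\sigma(P_z,f)+2\beta(z).
\end{equation}
By (a), $w(\hP_z,f)\le w(P_z,f)+R\epsilon_z$. By Chebyshev's inequality, the
integrand of $w(P_z,f)$ is at most $\sqrt{1+v_z}\,\min\{1,|t-P_zf|^{-1}\}$. The
last factor has integral at most $2(1+\ln R)\le2L$. Therefore
\begin{equation}\label{eq:size}
\beta(z)\le4L\epsilon_z\sqrt{1+v_z}+3R\epsilon_z^2 .
\end{equation}

\textbf{Step 2: Optimism.} Let $\pi'$ be $\pi$ or a deviation of our agent. If
$V^{\pi'}_{h+1}\le\uV_{h+1}$, then $Q^{\pi'}\le\uQ$ at step $h$, by
Lemma~\ref{lem:tv}, \eqref{eq:mono} and \eqref{eq:sandwich}. Since $\pi_h(s)$ is
an equilibrium of the stage game,
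\[
V^{\pi'}_h(s)\le\E_{\ba\sim\pi'_h(s)}\uQ(h,s,\ba)\le\uV_h(s).
\]
So $V^{\pi'}\le\uV$ by induction, for all three kinds of equilibrium. Next,
\eqref{eq:mono} and \eqref{eq:sandwich} give
$\uQ(z)-Q^\pi(z)\le2\beta(z)+P_z(\uV_{h+1}-V^\pi_{h+1})$. Unrolling this, the gain
from any deviation is at most
\[
(\uV_1-V^\pi_1)(s_1)\le\min\{D,R\},\qquad\text{where }D=2\,\E\sum_h\beta(z_h).
\]

\textbf{Step 3: Variances.} By \eqref{eq:sandwich},
$\uQ(z)-P_z\uV_{h+1}\le1+2\beta(z)$. Both terms on the left lie in $[0,R]$, so
$\uQ(z)^2-(P_z\uV_{h+1})^2\le2R(1+2\beta(z))$. Jensen's inequality gives
$\E\,\uV_h(s_h)^2\le\E\,\uQ(z_h)^2$. Hence
\[
\E\,v_{z_h}\le\E\,\uV_{h+1}(s_{h+1})^2-\E\,\uV_h(s_h)^2+2R\,\E\big(1+2\beta(z_h)\big).
\]
Summing over $h$ yields $\E\sum_h(1+v_{z_h})\le3R(H+D)$. By \eqref{eq:size} and
the Cauchy--Schwarz inequality,
\[
D\le8L\sqrt{3R(H+D)U}+6RU .
\]
If $U\ge1$, the lemma holds because $R\le\sqrt{RHU}$. Otherwise
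$RU\le\sqrt{RHU}$, and since $L\ge3$ we get $D\le16L\sqrt{R(H+D)U}$. Then
\[
\min\{D,R\}^2\le\min\{D,H\}^2\le\frac{2HD^2}{H+D}\le512L^2RHU .
\]
The right side does not depend on the agent, and $\sqrt{512}<23$.
\end{proof}

\end{document}
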